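\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\Var}{\operatorname{Var}}

\title{Nested importance sampling with random observations:\\
the threshold for polynomial cost in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested importance sampling (IS) removes the nuisance variables of a Bayesian
model by simulation. Its cost can be exponential in their dimension $d_z$, even
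when each of them is barely visible in the data. We ask when any algorithm can
remove them at polynomial cost. The observation, of arbitrary dimension, is a
black-box function of the unknowns plus standard Gaussian noise. The function is
$L$-Lipschitz in the nuisance variables, whose prior has Poincar\'e constant
one. No convexity or further smoothness is assumed. For observations generated
by the model, we prove that the threshold for $L^2$ has order $1/\log d_z$. If
$L^2\log d_z$ is below a universal constant, an annealed nested sampler
estimates the marginal likelihood, and samples the nuisance posterior in total
variation, with $O(d_z^4)$ function evaluations. If $L^2\log d_z\to\infty$,
every algorithm needs superpolynomially many evaluations on some model. Inside
the tractable regime, standard nested IS can need $\exp(c\,d_z/\log d_z)$
evaluations, and so can every algorithm when the observation is arbitrary rather
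than random. The main tool is a dimension-free Poincar\'e-type inequality for
random posterior measures.
\end{abstract}

\section{Introduction}

Many Bayesian models contain a small state $X$ of interest and a large vector
$Z$ that is needed only to describe the observation $Y$. Inference on $X$
requires an integral over $Z$. This paper is about the cost of that integral.

\subsection{Motivation and background}

A nested importance sampler \cite{Tran} draws $N$ states from the prior and
weights each one by a likelihood averaged over $M$ prior draws of $Z$.
Gonz\'alez, Elvira and M\'iguez \cite{GEM} asked when its error grows only
polynomially with the dimension $d_z$ of $Z$ (see also \cite{GEM2}). They treat
$Y$ as a random variable (r.v.) generated by the model. The normalising constant
of the posterior then cancels against the law of $Y$, and the error is
controlled by moments of the \emph{link function}, the density of the posterior
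of $(X,Z)$ with respect to (w.r.t.) its prior. In their examples with Gaussian
noise, the dimension $d_y$ of $Y$ is fixed.

\subsection{Impact of dimension}

When $d_y$ grows with $d_z$, those moments are usually exponentially large. The
failure is real, because the sample size of IS is governed by the exponential of
the divergence between posterior and proposal \cite{Agapiou,CD}. Annealing
\cite{Neal} and Markov chain moves are the standard remedies, but their
guarantees rely on further structure. Polynomial bounds are known for product
targets \cite{BCJ}, for inverse problems with local curvature and a good initial
point \cite{NW}, for spiked matrix models \cite{MW}, and for linear observations
of locally log-concave priors \cite{XGP}. General analyses of annealing take as
input either weak Poincar\'e inequalities along the path \cite{HMRW} or a bound
on its Wasserstein action \cite{GTC}. The dimension-free spectral gaps in
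\cite{HSV,CG} depend on the size of the log-likelihood or of its gradient, and
both grow with the amount of data. Without structure, Markov chains can meet
free energy barriers \cite{BMNW}, and posterior sampling can be
cryptographically hard \cite{Gupta}.

\subsection{Nuisance variables}

Nuisance variables are often numerous and individually weak. We measure their
strength by the Lipschitz constant $L$ of the observation function w.r.t.\ $Z$,
in units in which the noise and the prior have scale one. Thus $L^2$ bounds the
signal-to-noise ratio in each single direction. The total information about $Z$
can be of order $L^2d_z$, and so can the squared gradient of the log-likelihood.
For this reason both IS and perturbation arguments stop, up to logarithms, at
$L^2\approx 1/d_z$.

\subsection{Contributions}

We assume only that the prior of $Z$ satisfies a Poincar\'e inequality and that
the observation function is $L$-Lipschitz in $Z$. The dimension $d_y$ is
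arbitrary. We prove the following results.
\begin{itemize}
\item If $L^2\log d_z\le c$, an annealed nested sampler integrates $Z$ out with
$O(d_z^4)$ evaluations of the observation function per state
(Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}). It needs neither
gradients nor a warm start, and it also samples the posterior of $Z$
(Theorem~\ref{thm:sampling}).
\item If $L^2\log d_z\to\infty$, no algorithm has polynomial cost on the whole
class (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}).
\item The randomness of $Y$ is essential. For an arbitrary observation every
algorithm can need $\exp(cL^2d_z)$ evaluations (Proposition~\ref{prop:fixed}).
Standard nested IS can need that many even for random observations
(Proposition~\ref{prop:nis}).
\end{itemize}
To our knowledge, no polynomial guarantee was available for this class beyond
the perturbative range.

The algorithm is assembled from known parts. Its inner loop is the waste-free
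sequential Monte Carlo sampler of Dau and Chopin \cite{DC} with a single chain.
Its proposals are proximal steps for the prior \cite{LST}, which for a Gaussian
prior are preconditioned Crank--Nicolson (pCN) steps \cite{CRSW}. Its
intermediate targets are posteriors given noisier copies of the data, as in
stochastic localisation \cite{Eldan,EAM} and in \cite{XGP}.

The new ingredient is Theorem~\ref{thm:poincare}, which shows that the slow
modes of a random posterior are almost uncorrelated with every fixed function of
$Z$. Its proof iterates a Poincar\'e inequality on centred derivative tensors.
That device is familiar from higher-order concentration \cite{AW} and Stein
kernels \cite{Fathi}. Related work connects functional inequalities with
polynomial approximation \cite{BK} and with Bayesian estimation error \cite{LZ}.

\subsection{Outline of the paper}

Section~\ref{sec:sampler} describes the model and the sampler and states the
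error bounds. Section~\ref{sec:random} presents the inequality behind them.
Section~\ref{sec:lower} gives lower bounds, Section~\ref{sec:special} treats
special cases, and Section~\ref{sec:standard} covers models without nuisance
variables. Section~\ref{sec:conclusions} concludes. The proofs are in the
appendices.

\subsection{Summary of notation}

\begin{itemize}
\item $\nu(f)=\int f\,\sd\nu$, and $B(S)$ is the space of bounded measurable
real functions on $S$, with the supremum norm $\|\cdot\|_\infty$.
\item $|\cdot|$ is the Euclidean norm of a vector or tensor, or the norm of a
Hilbert space. For a r.v.\ $W$ we write $\|W\|_q=(\E|W|^q)^{1/q}$.
\item $\varphi$ is the standard Gaussian density on $\R^{d_y}$.
\item $c$ and $C$ are positive universal constants that may change from line to
line.
\end{itemize}

\section{Annealed nested importance samplers}\label{sec:sampler}

\subsection{Model}

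Let $X\sim\pi_0$ take values in $\mathcal X\subseteq\R^{d_x}$. Given $X=x$, let
$Z\sim\kappa(x,\cdot)$ take values in $\R^{d_z}$. We observe
\begin{equation}\label{eq:model}
Y=h(X,Z)+\epsilon,
\end{equation}
where $h$ is measurable and $\epsilon\sim\mN(0,I_{d_y})$ is independent of
$(X,Z)$. We make two assumptions, for every $x$.
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item $\Var_{\kappa(x,\cdot)}(\phi)\le\int|\nabla\phi(z)|^2\kappa(x,\sd z)$ for
every square-integrable $\phi\in C^1(\R^{d_z})$.
\item $|h(x,z)-h(x,z')|\le L|z-z'|$ for all $z,z'\in\R^{d_z}$.
\end{enumerate}
Other noise covariances and Poincar\'e constants reduce to this case by linear
changes of variables. The likelihood and the posterior of the state are
\[
l_y(x)=\int\varphi(y-h(x,z))\,\kappa(x,\sd z),\qquad
\pi_y(\sd x)=\frac{l_y(x)\pi_0(\sd x)}{\pi_0(l_y)}.
\]

We measure cost by the number of evaluations of $h$. The sampler also draws from
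$\pi_0$, from $\kappa(x,\cdot)$ and from the localised priors
\begin{equation}\label{eq:local}
\kappa^v(x,\sd z)\propto\exp\{-|z-v|^2/(2\theta)\}\,\kappa(x,\sd z),
\qquad v\in\R^{d_z},
\end{equation}
where $\theta>0$ is a step size. These laws involve neither $h$ nor the data.
Section~\ref{sec:special} gives cases in which they are cheap to sample.

\subsection{Annealed nested importance sampler}

\begin{algorithm}[Likelihood estimator, for given $x$ and $y$]\label{alg:inner}
\leavevmode
\begin{enumerate}
\item Draw a standard Brownian bridge $\beta$ in $\R^{d_y}$ at the times
$t_k=k/T$, $k=0,\dots,T$. Set $u_k=t_ky+\beta_{t_k}$ and
\[
g_k(z)=\exp\bigl\{\langle u_k,h(x,z)\rangle-t_k|h(x,z)|^2/2\bigr\}.
\]
Draw $z_0^1\sim\kappa(x,\cdot)$.
\item For $k=0,\dots,T-1$:
\begin{itemize}
\item For $j=2,\dots,M$, draw $v\sim\mN(z_k^{j-1},\theta I)$ and then
$z'\sim\kappa^v(x,\cdot)$. Set $z_k^j=z'$ with probability
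$\min\{1,g_k(z')/g_k(z_k^{j-1})\}$, and $z_k^j=z_k^{j-1}$ otherwise.
\item Compute $w_k^j=g_{k+1}(z_k^j)/g_k(z_k^j)$ and
$\bar w_k=\frac1M\sum_{j=1}^Mw_k^j$.
\item Set $z_{k+1}^1=z_k^j$ with probability proportional to $w_k^j$.
\end{itemize}
\item Output $\hat l_y(x)=\varphi(y)\prod_{k=0}^{T-1}\bar w_k$ and the point
$z_T^1$.
\end{enumerate}
\end{algorithm}

One run uses at most $TM$ evaluations of $h$.

\begin{algorithm}[Annealed nested importance sampler]\label{alg:outer}
\leavevmode
\begin{enumerate}
\item Draw $x^1,\dots,x^N$ independently from $\pi_0$.
\item Compute $\hat l_y(x^1),\dots,\hat l_y(x^N)$ by independent runs of
Algorithm~\ref{alg:inner}.
\item Output
$\pi_y^{N,M}=\sum_i\hat l_y(x^i)\delta_{x^i}\big/\sum_i\hat l_y(x^i)$.
\end{enumerate}
\end{algorithm}

We tune the algorithm with an integer $m\ge1$, as follows:
\begin{equation}\label{eq:tuning}
8mL^2\le1,\qquad T=d_z+m,\qquad\theta=\frac1{500\,T}.
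\end{equation}

\subsection{Error bounds}

Let $\pi_0^N=\frac1N\sum_i\delta_{x^i}$ and
\[
\mathcal R_N=\sup_{\|f\|_\infty\le1}\E\int\bigl|\pi_0^N(fl_y)-\pi_0(fl_y)\bigr|\,\sd y.
\]
This is the error term of an ideal sampler in which $Z$ has been integrated out
exactly. Bounding the mean absolute deviation by the standard deviation gives
\begin{equation}\label{eq:RN}
\mathcal R_N\le\frac{K^X}{\sqrt N},\qquad K^X=\int\pi_0(l_y^2)^{1/2}\,\sd y.
\end{equation}
Here $K^X$ is the first moment of the link function of \cite{GEM}, for the state
$X$ alone rather than for $(X,Z)$.

\begin{theorem}\label{thm:main}
Assume A1, A2 and \eqref{eq:tuning}. Then $\E\hat l_y(x)=l_y(x)$ for all $x,y$,
and
\begin{equation}\label{eq:Delta}
\int\E\bigl|\hat l_y(x)-l_y(x)\bigr|\,\sd y\le
\Delta:=C\,T\Bigl(\sqrt{T/M}+2^{-m}\Bigr)\qquad\text{for all }x.
\end{equation}
If $Y$ is generated by \eqref{eq:model}, then for every $f\in B(\mathcal X)$,
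\[
\bigl\|\pi_Y(f)-\pi_Y^{N,M}(f)\bigr\|_1\le2\|f\|_\infty(\mathcal R_N+\Delta).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:cost}
Assume A1 and A2, let $\delta\in(0,1)$, and suppose that
$L^2\log(2d_z/\delta)\le c$. Then $\Delta\le\delta$ can be achieved with
\[
TM\le C\bigl(d_z+\log(1/\delta)\bigr)^4\delta^{-2}
\]
evaluations of $h$ per state, for every $d_y$.
\end{corollary}
\begin{proof}
Note that $T2^{-m}\le3d_z2^{-m/2}$. Take $m=\lceil C\log(2d_z/\delta)\rceil$ and
$M=\lceil CT^3/\delta^2\rceil$.
\end{proof}

\begin{remark}
The term $2^{-m}$ does not decrease with $M$, but it is not an asymptotic bias.
The weights are unbiased, so $\pi_y^{N,M}(f)\to\pi_y(f)$ almost surely as
$N\to\infty$.
\end{remark}

\section{General models with random observations}\label{sec:random}

In this section and in Appendices~\ref{app:poincare}--\ref{app:main} we fix $x$
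and write $\mu=\kappa(x,\cdot)$, $\mu^v=\kappa^v(x,\cdot)$ and $h=h(x,\cdot)$.
We let $Z\sim\mu$, $H=h(Z)$ and $Y=H+\epsilon$. The law of $Z$ given $Y=y$ is
denoted by $\mu_y$.

\subsection{Random posterior measure}

The measure $\mu_Y$ may have bottlenecks whose location depends on $Y$. A
bottleneck gives a \emph{slow mode}: a function $F(z,Y)$ with posterior mean
zero and a gradient in $z$ that is small relative to its norm. We do not exclude
slow modes. We show that they almost vanish when $Y$ is averaged out.

\begin{theorem}\label{thm:poincare}
Assume A1 and A2, and let $m\ge1$ be an integer with $8mL^2\le1$. Let $F(z,y)$
be bounded, measurable and continuously differentiable in $z$, with $\nabla_zF$
bounded. If $\E[F(Z,Y)\mid Y]=0$, then
\[
\bigl\|\E[F(Z,Y)\mid Z]\bigr\|_2^2\le
\frac83\,\|\nabla_zF(Z,Y)\|_2^2+4^{-m}\|F(Z,Y)\|_2^2.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:poincare}.
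\end{proof}

Neither $d_z$ nor $d_y$ appears in this inequality. With the largest admissible
$m$, the last coefficient is at most $e^{-c/L^2}$. It overcomes a polynomial in
$d_z$ once $L^2$ is a small multiple of $1/\log d_z$, which explains the
threshold.

\subsection{Approximation errors}

Let $P_y$ be the Metropolis kernel that, from $z$, draws $v\sim\mN(z,\theta I)$
and $z'\sim\mu^v$, and accepts $z'$ with probability
$\min\{1,\varphi(y-h(z'))/\varphi(y-h(z))\}$. The proposal is $\mu$-reversible,
so $P_y$ is $\mu_y$-reversible.

\begin{proposition}\label{prop:ergodic}
Assume A1, A2, \eqref{eq:tuning} and $T\le2^m$. Given $Y$, let $z^1,\dots,z^M$
be a Markov chain with kernel $P_Y$ and initial law $\mu_Y$. For every
measurable map $\Psi$ from $\R^{d_z}$ to the unit ball of a separable Hilbert
space,
\[
\E\Bigl|\frac1M\sum_{j=1}^M\Psi(z^j)-\mu_Y(\Psi)\Bigr|^2
\le C\Bigl(\frac TM+4^{-m}\Bigr).
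\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ergodic}.
\end{proof}

The proposition needs a stationary start and a test function that does not
depend on the data. Algorithm~\ref{alg:inner} meets both requirements. The
Brownian bridge makes every intermediate target the posterior of a correctly
specified model. The accumulated weight makes every chain stationary. Finally,
the incremental weight, viewed as a function of the next piece of data, is a
single fixed Hilbert-valued function of $z$.

\section{Lower bounds}\label{sec:lower}

\subsection{Random observations}

Consider the following \emph{binary problem}. The state $X$ is uniform on
$\{-1,1\}$, the prior $\kappa(x,\cdot)=\mu$ does not depend on $x$, and
$f(x)=x$. An algorithm knows $\mu$ and sees $Y$. It evaluates $h$ at no more
than $Q$ points, chosen adaptively and possibly at random, and returns
$\hat f\in[-1,1]$. All other computation is free. Let $Q(d_z,L)$ be the least
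$Q$ for which some algorithm achieves $\|\hat f-\pi_Y(f)\|_1\le1/2$ for all
$\mu$, $d_y$ and $h$ that satisfy A1 and A2.

\begin{theorem}\label{thm:lower}
If $d_z\ge C$ and $C/\sqrt{\log d_z}\le L\le d_z^{1/8}$, then
\[
Q(d_z,L)\ge\exp\bigl(cL^2\log^2d_z\bigr).
\]
This holds already for models with $d_y\le d_z$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:star}.
\end{proof}

\begin{corollary}\label{cor:threshold}
If $L^2\log(2d_z)\le c$, then $Q(d_z,L)\le Cd_z^4$. If $d_z\to\infty$ and
$L^2\log d_z\to\infty$, then $Q(d_z,L)$ grows faster than every polynomial in
$d_z$.
\end{corollary}
\begin{proof}
In the binary problem $K^X\le\sqrt2$. Theorem~\ref{thm:main} and
Corollary~\ref{cor:cost}, with $N=128$ and $\delta=1/8$, give the first claim.
The second follows from Theorem~\ref{thm:lower}, because $Q$ is nondecreasing
in~$L$.
\end{proof}

\subsection{Fixed observations}

Corollary~\ref{cor:cost} has no counterpart for arbitrary data, even with a
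Gaussian prior and an observation of typical norm.

\begin{proposition}\label{prop:fixed}
Consider the binary problem with $\mu=\mN(0,I)$, $d_y=d_z$ and the fixed
observation $y=(\sqrt{d_z},0,\dots,0)$. Let $C/\sqrt{d_z}\le L\le1$. An
algorithm with $\E|\hat f-\pi_y(f)|\le1/2$ for every $h$ satisfying A2 needs at
least $\exp(cL^2d_z)$ evaluations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Special cases}\label{sec:special}

\subsection{Linear Gaussian model}

Standard nested IS is Algorithm~\ref{alg:outer} with $\hat l_y(x^i)$ replaced by
$\frac1M\sum_j\varphi(y-h(x^i,z^{ij}))$, where the $z^{ij}$ are independent
draws from $\kappa(x^i,\cdot)$. Denote its output by $\widetilde\pi_y^{N,M}$.

\begin{proposition}\label{prop:nis}
Let $X$ be uniform on $\{-1,1\}$, $\mu=\mN(0,I)$, $h(1,z)=Lz$ and $h(-1,z)=0$,
with $L\le1$. Then
\[
\bigl\|\pi_Y(\{1\})-\widetilde\pi_Y^{N,M}(\{1\})\bigr\|_1
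\ge\tfrac18-\tfrac14NMe^{-L^2d_z/18}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nis}.
\end{proof}

At $L^2=c/\log d_z$, annealing therefore lowers the cost from
$\exp(c'd_z/\log d_z)$ to $O(d_z^4)$.

\subsection{Gaussian and independent nuisance variables}

For $\mu=\mN(0,I)$ the proposal in Algorithm~\ref{alg:inner} is the pCN step
\[
z'=\rho z+\sqrt{1-\rho^2}\,\xi,\qquad\rho=(1+\theta)^{-1},\quad\xi\sim\mN(0,I).
\]
Each step then needs one evaluation of $h$ and $O(d_z+d_y)$ other operations, so
Corollary~\ref{cor:cost} also bounds the running time. If $Z$ has independent
coordinates with Poincar\'e constants at most one, such as suitably scaled
Laplace or uniform variables, then A1 holds by tensorisation and
\eqref{eq:local} is a product of one-dimensional laws.

The posterior need not be log-concave or unimodal. For example, with a Gaussian
prior and $h(z)=L(|z_1|,\dots,|z_{d_z}|)$, the density of $\mu_y$ has $2^k$
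local maxima, where $k$ is the number of positive coordinates of $y$.

The prior used in Theorem~\ref{thm:lower} is not Gaussian. For the Gaussian
prior we can show that polynomial cost is impossible when $L\to\infty$.

\begin{proposition}\label{prop:gauss}
Consider the binary problem with $\mu=\mN(0,I)$, $d_z\ge C$ and
$C\le L\le d_z^{1/4}$. An algorithm with $\|\hat f-\pi_Y(f)\|_1\le1/2$ for all
$d_y$ and all $h$ satisfying A2 needs at least $d_z^{\,cL^2/\log L}$
evaluations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\subsection{Low-dimensional states}

Suppose that $\mathcal X=[0,1]^{d_x}$, $\kappa(x,\cdot)=\mu$ and
$\E|h(x,Z)-h(x',Z)|\le\Lambda\max_i|x_i-x_i'|$. Divide $\mathcal X$ into
$n^{d_x}$ equal cubes. Since
$\int|\varphi(y-a)-\varphi(y-a')|\,\sd y\le|a-a'|$, replacing $l_y(x)$ by its
value at the centre of the cube of $x$ changes $\mathcal R_N$ by at most
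$2\Lambda/n$. After this replacement, a cube $S$ contributes at most
$\sqrt{\pi_0(S)/N}$. Hence
\[
\mathcal R_N\le\frac{2\Lambda}{n}+\sqrt{\frac{n^{d_x}}{N}}.
\]
Under the assumptions of Corollary~\ref{cor:cost}, the total cost of
Algorithm~\ref{alg:outer} is therefore polynomial in $d_z$ when $d_x$ is fixed
and $\Lambda$ is polynomial in $d_z$. The data may be very informative
about~$X$.

\section{Models without nuisance variables}\label{sec:standard}

If the whole vector $Z$ is of interest and there is no state $X$, then
\eqref{eq:model} is a nonlinear Bayesian inverse problem.
Algorithm~\ref{alg:inner} solves it.

\begin{theorem}\label{thm:sampling}
Assume A1, A2 and \eqref{eq:tuning}, and let $\hat\mu_y$ be the law of the point
$z_T^1$ returned by Algorithm~\ref{alg:inner}. For $Y=h(Z)+\epsilon$,
\[
\E\sup_{\|\phi\|_\infty\le1}|\hat\mu_Y(\phi)-\mu_Y(\phi)|\le\Delta
\qquad\text{and}\qquad
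\E\Bigl|\frac{\hat l_Y}{l_Y}-1\Bigr|\le\Delta.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

One run, at the cost given in Corollary~\ref{cor:cost}, thus yields an
approximate posterior sample and the model evidence with small relative error.

\section{Conclusions}\label{sec:conclusions}

The cost of standard nested IS is set by the total information that the data
carry about the nuisance variables. For random observations, polynomial
tractability is decided instead by the signal-to-noise ratio $L^2$ in the most
informative direction. Over the class of Poincar\'e priors, the threshold has
order $1/\log d_z$. Averaging over the data, which simplifies the analysis in
\cite{GEM}, here changes the complexity of the problem from nearly exponential
to polynomial.

Some questions remain open. We do not settle the range in which $L^2\log d_z$ is
a large constant. For the Gaussian prior alone, our results place the threshold
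for $L^2$ between the orders $1/\log d_z$ and $1$, and we do not know its exact
order. The exponent $4$ has not been optimised, and the proofs use the Gaussian
form of the noise.

\appendix

\section{Proof of Theorem \ref{thm:poincare}}\label{app:poincare}

In all the appendices we write $d=d_z$.

\subsection{Preliminaries}

Under A1, $Z$ has exponential tails \cite[Section 4.4]{BGL}, so $Z$ and $H$ have
moments of all orders. Mollifying $h$ gives smooth $L$-Lipschitz maps that
converge uniformly to $h$. Let $\psi(z,a)$ be a $C^1$ function such that $\psi$
and $\nabla\psi$ grow at most polynomially. Applying A1 with the mollified maps
and passing to the limit by dominated convergence gives
\begin{equation}\label{eq:chain}
\Var\psi(Z,H)\le\E\bigl(|\nabla_z\psi(Z,H)|+L|\nabla_a\psi(Z,H)|\bigr)^2.
\end{equation}
The Jacobians of the mollified maps have squared Euclidean norm at most $L^2d$.
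The same argument, applied to each coordinate, thus gives
$\E|H-\E H|^2\le L^2d$.

\begin{lemma}\label{lem:tail}
Under \eqref{eq:tuning}, $\Prob(|H-\E H|>\sqrt T)\le8^{-m}$.
\end{lemma}
\begin{proof}
Let $b_j=\E|H-\E H|^{2j}$. For $2\le j\le m$, apply \eqref{eq:chain} to
$|a-\E H|^j$. By the Cauchy--Schwarz inequality
$(\E|H-\E H|^j)^2\le b_1b_{j-1}$, so $b_j\le(b_1+L^2j^2)b_{j-1}$. Since
$b_1+L^2m^2\le T/8$, we obtain $b_m\le(T/8)^m$. Now use Markov's inequality.
\end{proof}

For a function $F(z,y)$ define
\[
F^\circ(z,a)=\E F(z,a+\epsilon),\qquad
e_i(F)=\frac1{i!}\,\E\bigl|\nabla_a^iF^\circ(Z,H)\bigr|^2.
\]
Parseval's identity for the Hermite expansion in $\epsilon$, applied
conditionally on $Z$, states that
\begin{equation}\label{eq:parseval}
\E[F(Z,Y)G(Z,Y)]=\sum_{i\ge0}\frac1{i!}\,
\E\bigl\langle\nabla_a^iF^\circ(Z,H),\nabla_a^iG^\circ(Z,H)\bigr\rangle.
\end{equation}
We use it for bounded functions and for polynomials in $y$.

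\subsection{Proof of the inequality}

Let $\mathcal D=\|\nabla_zF(Z,Y)\|_2^2$ and $S_j=\sum_{i\le j}e_i(F)$. By
\eqref{eq:parseval},
\[
S_0=\|\E[F\mid Z]\|_2^2,\qquad S_m\le\|F\|_2^2,\qquad
\sum_{i\ge0}e_i(\nabla_zF)=\mathcal D.
\]
We claim that
\begin{equation}\label{eq:recursion}
S_j\le2\mathcal D+\tfrac14S_{j+1},\qquad0\le j<m.
\end{equation}
Iterating \eqref{eq:recursion} gives $S_0\le\frac83\mathcal D+4^{-m}S_m$, which
is the theorem.

Fix $j<m$. There is a polynomial $r(y)$ of degree at most $j$ such that
\begin{equation}\label{eq:centre}
\E\,\nabla_a^i(F-r)^\circ(Z,H)=0,\qquad i=0,\dots,j.
\end{equation}
Indeed, $r\mapsto(\E\nabla^ir(Y))_{i\le j}$ maps these polynomials linearly into
the tuples of symmetric tensors of orders $0,\dots,j$. The two spaces have the
same dimension. The map is injective, because a nonzero polynomial of degree $i$
has a nonzero constant $i$-th derivative. Hence it is onto.

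Put $s=\sum_{i\le j}e_i(F-r)<\infty$. The hypothesis $\E[F\mid Y]=0$ gives
$\E[F\,r(Y)]=0$. Only the terms $i\le j$ contribute to this expectation in
\eqref{eq:parseval}. Therefore
\[
s=S_j+\E\,r(Y)^2\ge S_j.
\]
For $i\le j$, each entry of $\nabla_a^i(F-r)^\circ$ is admissible in
\eqref{eq:chain} and is centred by \eqref{eq:centre}. Since $r$ does not depend
on $z$, summing \eqref{eq:chain} over the entries gives
\[
e_i(F-r)\le2e_i(\nabla_zF)+2L^2(i+1)\,e_{i+1}(F-r).
\]
Here $2L^2(i+1)\le2L^2m\le1/4$. Moreover, $e_{j+1}(F-r)=e_{j+1}(F)$, because $r$
has degree at most $j$. Summing over $i\le j$, we find
\[
s\le2\mathcal D+\tfrac14\bigl(s+S_{j+1}-S_j\bigr).
\]
Thus $3S_j\le3s\le8\mathcal D+S_{j+1}-S_j$, which is \eqref{eq:recursion}. \qed

\section{Proof of Proposition \ref{prop:ergodic}}\label{app:ergodic}

Let $(PF)(z,y)=\int F(z',y)P_y(z,\sd z')$. This is a self-adjoint Markov
operator on the $L^2$ space of $(Z,Y)$. For Hilbert-valued $F$ write
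$\mathcal E(F)=\E\langle F,F-PF\rangle$.

\begin{lemma}\label{lem:discrete}
Assume \eqref{eq:tuning}. If $F(z,y)$ is measurable and Hilbert-valued, with
$|F|\le2$ and $\E[F\mid Y]=0$, then
\[
\|\E[F\mid Z]\|_2^2\le
\frac{16}\theta\bigl(\mathcal E(F)+8\cdot64^{-m}\bigr)+2\cdot4^{-m}\|F\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $V=Z+\sqrt\theta\,\xi$, where $\xi$ is standard Gaussian and independent of
$(Z,\epsilon)$. Given $(V,Y)$, the r.v.\ $Z$ has density
\[
\omega(z)=\frac{\varphi(Y-h(z))}{\int\varphi(Y-h(z'))\mu^V(\sd z')}
\]
w.r.t.\ $\mu^V$. Set $G(V,Y)=\int F(z,Y)\omega(z)\mu^V(\sd z)=\E[F\mid V,Y]$ and
$\mathcal V=\|F-G\|_2^2$.

\emph{Step 1: smoothing.} Let $\widetilde F(z,y)=\E\,G(z+\sqrt\theta\xi,y)$, so
that $\widetilde F(Z,Y)=\E[G\mid Z,Y]$. Then
\[
\E[\widetilde F\mid Y]=0,\qquad\|\widetilde F\|_2\le\|F\|_2,\qquad
\|F-\widetilde F\|_2^2\le\mathcal V.
\]
Each coordinate of $\widetilde F$ in an orthonormal basis is bounded and smooth
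in $z$, with bounded gradient
\[
\nabla_z\widetilde F(z,y)=\theta^{-1/2}\,
\E\bigl[\xi\,\bigl(G(z+\sqrt\theta\xi,y)-F(z,y)\bigr)\bigr].
\]
Bessel's inequality gives $\|\nabla_z\widetilde F\|_2^2\le\mathcal V/\theta$.
Apply Theorem~\ref{thm:poincare} to each coordinate of $\widetilde F$ and sum.
As $\theta\le1$,
\begin{equation}\label{eq:step1}
\|\E[F\mid Z]\|_2^2\le2\mathcal V+2\|\E[\widetilde F\mid Z]\|_2^2
\le\frac8\theta\,\mathcal V+2\cdot4^{-m}\|F\|_2^2.
\end{equation}

\emph{Step 2: comparison with the Metropolis kernel.} Let a prime denote
evaluation at $z'$. Then
\begin{align*}
\mathcal V&=\tfrac12\E\iint\omega\omega'\,|F-F'|^2\,\mu^V(\sd z)\mu^V(\sd z'),\\
\mathcal E(F)&=\tfrac12\E\iint\min(\omega,\omega')\,|F-F'|^2\,\mu^V(\sd z)\mu^V(\sd z').
\end{align*}
Where $\max(\omega,\omega')\le2$ we have
$\omega\omega'\le2\min(\omega,\omega')$. Elsewhere we use $|F-F'|\le4$. This
gives
\begin{equation}\label{eq:step2}
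\mathcal V\le2\mathcal E(F)+16\,\Prob(\omega(Z)>2).
\end{equation}

\emph{Step 3: the exceptional event.} Given $(Z,V,Y)$, draw $Z'\sim\mu^V$. Put
$D=h(Z')-h(Z)$ and
\[
\Gamma=\log\frac{\omega(Z')}{\omega(Z)}=\langle\epsilon,D\rangle-\tfrac12|D|^2.
\]
The r.v.\ $D$ is independent of $\epsilon$. Both $Z-V$ and $Z'-V$ have law
$\mN(0,\theta I)$. Take $q=6m$. Since $\|\xi\|_{2q}^2\le d+2q\le12T$, we have
$\|D\|_{2q}^2\le48L^2\theta T\le L^2/10$. Consequently
\[
\|\Gamma\|_q\le\sqrt{qL^2/10}+L^2/20<0.29<\tfrac12\log2.
\]
Now $\E[e^\Gamma\mid Z,V,Y]=1/\omega(Z)$, so Jensen's inequality gives
$\log\omega(Z)\le-\E[\Gamma\mid Z,V,Y]$. By Markov's inequality,
$\Prob(\omega(Z)>2)\le(\|\Gamma\|_q/\log2)^q\le64^{-m}$. Combine this with
\eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

Let $\sigma$ denote the mean squared error in the proposition. Define
\[
\alpha(\lambda)=\frac1{M^2}\sum_{i,j=1}^M\lambda^{|i-j|},\qquad
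\bar\Psi(z,y)=\Psi(z)-\mu_y(\Psi),\qquad F=\alpha(P)\bar\Psi.
\]
The operator $\alpha(P)$ is a convex combination of powers of $P$, so $|F|\le2$
and $\E[F\mid Y]=0$. By stationarity,
\[
\sigma=\E\langle\bar\Psi,F\rangle=\E\langle\Psi(Z),F\rangle\le\|\E[F\mid Z]\|_2.
\]
On $[-1,1]$ we have $0\le\alpha\le1$, since $(\lambda^{|i-j|})$ is a correlation
matrix. For $-1\le\lambda<1$,
\[
(1-\lambda)\alpha(\lambda)=\frac{1+\lambda}M
-\frac{2\lambda(1-\lambda^M)}{M^2(1-\lambda)}\le\frac3M.
\]
The spectral theorem now gives $\|F\|_2^2\le\sigma$ and
$\mathcal E(F)\le3\sigma/M$. By Lemma~\ref{lem:discrete},
\[
\sigma^2\le\Bigl(\frac{48}{\theta M}+2\cdot4^{-m}\Bigr)\sigma+\frac{128}\theta\,64^{-m}.
\]
Hence $\sigma\le48/(\theta M)+2\cdot4^{-m}+\sqrt{128/\theta}\;8^{-m}$. The
result follows from $\theta^{-1}=500T$ and $T\le2^m$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sampling}}\label{app:main}

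\emph{Step 1: reduction to stationary chains.} Condition on the path
$u=(u_0,\dots,u_T)$. Let
\[
\nu_k(\sd z)=\frac{g_k(z)\mu(\sd z)}{\mu(g_k)},\qquad
\ell_k=\frac{\sd\nu_{k+1}}{\sd\nu_k},\qquad
W_k=\prod_{i<k}\frac1M\sum_{j=1}^M\ell_i(z_i^j).
\]
Since $g_0=1$ and $\varphi(y)g_T(z)=\varphi(y-h(z))$, we have $\nu_0=\mu$,
$\nu_T=\mu_y$ and $W_T=\hat l_y/l_y$. We claim that, for measurable $\phi\ge0$,
\begin{equation}\label{eq:proper}
\E[W_k\,\phi(z_k^1)\mid u]=\nu_k(\phi).
\end{equation}
This is clear for $k=0$. Suppose it holds for $k$. Then, after weighting by
$W_k$, the chain $z_k^1,\dots,z_k^M$ is stationary with marginal law $\nu_k$.
Averaging over the selection of $z_{k+1}^1$ gives
\[
\E[W_{k+1}\phi(z_{k+1}^1)\mid u]
=\E\Bigl[W_k\frac1M\sum_j(\ell_k\phi)(z_k^j)\Bigm|u\Bigr]
=\nu_k(\ell_k\phi)=\nu_{k+1}(\phi).
\]
This proves \eqref{eq:proper}. Taking $k=T$ and $\phi=1$ shows that $\hat l_y$
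is unbiased. The same weighting argument gives
\begin{equation}\label{eq:increment}
\E\bigl[|W_{k+1}-W_k|\bigm|u\bigr]
=\E\Bigl[\Bigl|\frac1M\sum_j\ell_k(z^j)-1\Bigr|\Bigm|u\Bigr],
\end{equation}
where $z^1,\dots,z^M$ is the chain of level $k$ started from $\nu_k$. The law of
this chain depends on $u$ only through $u_k$.

\emph{Step 2: averaging over the data.} Now run the algorithm with
$y=Y=H+\epsilon$. The process $B_t=t\epsilon+\beta_t$ is a Brownian motion
independent of $Z$, and $u_k=t_kH+B_{t_k}$. So $\nu_k$ is the law of $Z$ given
$u_k$. The chain in \eqref{eq:increment} is that of
Proposition~\ref{prop:ergodic} for the $L$-Lipschitz map $\sqrt{t_k}\,h$ and the
observation $u_k/\sqrt{t_k}$. (For $k=0$ the map is zero and the observation
plays no role.) In particular, each $z^j$ has unconditional law $\mu$.

The r.v.\ $\zeta=\sqrt T(u_{k+1}-u_k)$ equals $H/\sqrt T$ plus a standard
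Gaussian vector independent of $(Z,u_k)$. Write
$p_z(s)=\varphi(s-h(z)/\sqrt T)$. Given $u_k$, the density of $\zeta$ is
$\bar p=\int p_z\,\nu_k(\sd z)$. Moreover
$g_{k+1}(z)/g_k(z)=p_z(\zeta)/\varphi(\zeta)$, so
$\ell_k(z)=p_z(\zeta)/\bar p(\zeta)$. When we integrate over $\zeta$, the
denominator cancels:
\[
\E|W_{k+1}-W_k|=\E\int\Bigl|\frac1M\sum_jp_{z^j}(s)-\bar p(s)\Bigr|\,\sd s.
\]
Let $p^*(s)=\varphi(s-\E H/\sqrt T)$, and define a map into the Hilbert space
$L^2(p^*(s)\,\sd s)$ by
\[
\Psi(z)=\frac{p_z}{p^*}\,\mathbf 1\bigl\{|h(z)-\E H|\le\sqrt T\bigr\}.
\]
This map does not depend on $u$. As
$\int p_z^2/p^*=\exp(|h(z)-\E H|^2/T)$, we have $|\Psi|^2\le e$. Bound the
$L^1(p^*)$ norm by the $L^2(p^*)$ norm, and use Lemma~\ref{lem:tail} for the
truncated part. If $T\le2^m$, Proposition~\ref{prop:ergodic} gives
\[
\E|W_{k+1}-W_k|
\le\Bigl\|\frac1M\sum_j\Psi(z^j)-\nu_k(\Psi)\Bigr\|_2+2\cdot8^{-m}
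\le C\bigl(\sqrt{T/M}+2^{-m}\bigr).
\]
Summing over $k$ yields $\E|W_T-1|\le\Delta$. If $T>2^m$ this bound is trivial,
because $\E|W_T-1|\le2$. Since $Y$ has density $y\mapsto l_y$, we have proved
\eqref{eq:Delta} and the second bound of Theorem~\ref{thm:sampling}. The first
bound of that theorem follows as well, because \eqref{eq:proper} gives
$\mu_Y(\phi)-\hat\mu_Y(\phi)=\E[(W_T-1)\phi(z_T^1)\mid Y]$.

\emph{Step 3: the outer sampler.} Return to the full model, and let
$\hat c_y(f)=\frac1N\sum_if(x^i)\hat l_y(x^i)$. Then
\[
|\pi_y(f)-\pi_y^{N,M}(f)|\le
\frac{|\hat c_y(f)-\pi_0(fl_y)|+\|f\|_\infty|\hat c_y(1)-\pi_0(l_y)|}{\pi_0(l_y)}.
\]
The observation has density $\pi_0(l_y)$, so the denominator cancels on
integration, as in \cite{GEM}. By \eqref{eq:Delta} and the triangle inequality,
\[
\E\int|\hat c_y(f)-\pi_0(fl_y)|\,\sd y\le\|f\|_\infty(\Delta+\mathcal R_N).
\]
Apply this to $f$ and to the constant $1$. \qed

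\section{Proofs of the lower bounds}

\subsection{Preliminaries}

If $b$ is uniform on the unit sphere of $\R^n$, then for every unit vector $u$
and $\tau\in(0,1)$,
\begin{equation}\label{eq:cap}
\Prob(\langle u,b\rangle>\tau)\le e^{-n\tau^2/2};
\end{equation}
see \cite[Lemma 2.2]{Ball}.

\begin{lemma}\label{lem:reduction}
In the binary problem, let $h$ be random and independent of $(X,Z,\epsilon)$.
Suppose that
\begin{enumerate}[label=\roman*)]
\item $h$ satisfies A2 with probability at least $19/20$,
\item some function of $(h,Y)$ equals $X$ with probability at least $19/20$, and
\item the output of an algorithm satisfies $\E[X\hat f]\le1/20$.
\end{enumerate}
Then $\|\hat f-\pi_Y(f)\|_1>1/2$ for some $h$ that satisfies A2.
\end{lemma}
\begin{proof}
By (iii), $\E|\hat f-X|=1-\E[X\hat f]\ge19/20$. The optimal test has error
probability $\frac12\E(1-|\pi_Y(f)|)$. Hence (ii) gives
$\E|\pi_Y(f)-X|=\E(1-\pi_Y(f)^2)\le4/20$, and so
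$\E|\hat f-\pi_Y(f)|\ge15/20$. The maps that violate A2 contribute at most
$2/20$ to this expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:star}

The prior is a product of stars with many rays. In a few factors $Z$ lies far
enough along its ray for $Y$ to reveal a label attached to that ray. Finding $X$
then requires a search through the rays.

\emph{The prior.} Let $n=\lfloor\sqrt d\rfloor$ and
$K=\lceil\exp(c_0L^2\log^2d)\rceil$, with $c_0$ small. By \eqref{eq:cap}, a
maximal set of unit vectors in $\R^n$ with pairwise inner products at most $1/2$
has at least $e^{n/8}$ elements. Since $L\le d^{1/8}$ and $d$ is large, we can
choose $100K$ such vectors, $\mathcal B=\{b_1,\dots,b_{100K}\}$.

Let $Z$ consist of $n$ independent blocks $Z_i=r_ib_{k_i}\in\R^n$, padded with
zeros. Here $k_i$ is uniform on $\{1,\dots,K\}$ and $r_i$ is an independent
exponential r.v.\ with mean $1/2$. If $\psi(0)=0$, integration by parts gives
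$\E\psi(r_i)^2=\E[\psi(r_i)\psi'(r_i)]$, and hence
$\E\psi(r_i)^2\le\E\psi'(r_i)^2$. Applying this on each ray,
\[
\Var\phi(Z_i)\le\E(\phi(Z_i)-\phi(0))^2\le\E|\nabla\phi(Z_i)|^2.
\]
A1 follows by tensorisation.

\emph{The observation function.} Draw labels $a_{i,k}^x$ independently and
uniformly from $\mathcal B$, for $i\le n$, $k\le K$ and $x=\pm1$. Define the
$i$-th block of $h$ by
\[
h_i(x,z)=\frac L2\sum_{k=1}^K
\Bigl(\langle z_i,b_k\rangle-\tfrac9{10}|z_i|\Bigr)_+a_{i,k}^x.
\]
The terms are nonzero on disjoint cones, because $2\arccos(9/10)<\pi/3$. Each
term is $L$-Lipschitz. So the Jacobian of $h$ has operator norm at most $L$
almost everywhere, and A2 holds. The blocks of the observation are
\[
Y_i=\frac{L}{20}\,r_i\,a^X_{i,k_i}+\epsilon_i.
\]

\emph{The pair $(h,Y)$ reveals $X$.} With probability tending to one as
$d\to\infty$,
\[
r^*:=\max_ir_i\ge\tfrac14\log n,\qquad
\eta:=\max_{i\le n,\,b\in\mathcal B}|\langle\epsilon_i,b\rangle|
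\le2\sqrt{\log(100Kn)}.
\]
If $c_0$ is small and $L^2\log d$ is large, these inequalities imply
$Lr^*/40>2\eta$. The maximum of $\langle Y_i,b\rangle$ over $(i,b)$ is at least
$Lr^*/20-\eta$. A pair with $b\ne a^X_{i,k_i}$ gives at most $Lr^*/40+\eta$.
Hence the maximising pair has $b=a^X_{i,k_i}$. Output an $x$ such that
$b\in\{a^x_{i,k}:k\le K\}$. The labels $a^{-X}$ are independent of $Y$, so $-X$
qualifies with probability at most $1/100$.

\emph{Few evaluations do not reveal $X$.} Define $h'$ by redrawing the $n$
labels $a^X_{i,k_i}$ independently. Then $(h',Y)$ is independent of
$(X,k_1,\dots,k_n)$. Run the algorithm on $(h',Y)$ with the same internal
randomness. Its output and its evaluation points are independent of
$(X,k_1,\dots,k_n)$. An evaluation involves at most one label in each block. So
this run meets a redrawn label with probability at most $Qn/K$, and otherwise it
coincides with the run on $(h,Y)$. Therefore $\E[X\hat f]\le2Qn/K$.

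Lemma~\ref{lem:reduction} gives $Q(d,L)>K/(40n)$. This is at least
$\exp(c_0L^2\log^2d/2)$ when $L^2\log d$ is large. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

Draw a uniform sign $s$ and an independent uniform unit vector $b\in\R^d$. Set
$h(-s,\cdot)=0$ and $h(s,z)=(\psi(z),0,\dots,0)$, where
\[
\psi(z)=\tfrac L2\bigl(\langle z,b\rangle-\tfrac L{16}|z|\bigr)_+.
\]
Then A2 holds, and $l_y(s)/l_y(-s)=\mu(\exp\{\sqrt d\,\psi-\psi^2/2\})$. Change
measure to $\mu'=\mN(\gamma b,I)$, with $\gamma=L\sqrt d/2$. Under $\mu'$ the
mean of $|z|$ is at most $\frac32\sqrt d$, and
$\mu'(\psi^2)\le L^2(1+\gamma^2)/4$. Jensen's inequality gives
\[
\log\frac{l_y(s)}{l_y(-s)}
\ge\sqrt d\,\mu'(\psi)-\frac{\mu'(\psi^2)}2-\frac{\gamma^2}2
\ge\frac{3L^2d}{64}-\frac18.
\]
So $|\pi_y(f)-s|\le1/10$ when $L^2d$ is large. A run of the algorithm on the
zero map is independent of $(s,b)$. By \eqref{eq:cap}, it differs from the true
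run with probability at most $Qe^{-L^2d/512}$. Hence
$\E|\hat f-\pi_y(f)|\ge9/10-2Qe^{-L^2d/512}$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:nis}}\label{app:nis}

Condition on the event $\{X=1,\ x^1=-1\}$, which has probability $1/4$. The
conditional mean of $\pi_Y(\{1\})$ is $2\E[\pi_Y(\{1\})^2]\ge1/2$. With
$R_{ij}=\varphi(Y-Lz^{ij})/\varphi(Y)$, on this event we have
\[
\widetilde\pi_Y^{N,M}(\{1\})\le\min\Bigl\{1,\sum_{i,j}R_{ij}\Bigr\}
\le\sum_{i,j}R_{ij}^{1/4}.
\]
Conditionally, $Y\sim\mN(0,(1+L^2)I)$ is independent of $z^{ij}$. Integrating
first over $Y$ shows that the conditional mean of $R_{ij}^{1/4}$ is at most
\[
\E e^{-L^2|z^{ij}|^2/16}=(1+L^2/8)^{-d/2}\le e^{-L^2d/18}.
\]
The proposition follows. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

Let $p$ be an even integer with $48\le p\le\sqrt d$, and let
$d_y=n=\lceil C_1d\log p\rceil$, with $C_1$ large. Let $A$ be an $n\times d^p$
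matrix with independent standard Gaussian entries. Define
\[
h(x,z)=xA\Phi(z),\qquad
\Phi(z)=\min\{1,2|z|/\sqrt d\}\,(z/|z|)^{\otimes p},\quad\Phi(0)=0.
\]
We check the conditions of Lemma~\ref{lem:reduction}. Below, ``w.h.p.'' means
with probability tending to one as $d\to\infty$, uniformly in $p$.

\emph{Condition (i).} Let $\mathcal T$ consist of the unit vectors
$u^{\otimes p}$ and $p^{-1/2}\partial_s(u+sv)^{\otimes p}|_{s=0}$, for
orthonormal $u,v\in\R^d$. Its covering number at scale $\tau\le1$ is at most
$(Cp^2/\tau)^{2d}$. By Dudley's inequality, its Gaussian width satisfies
$w\le C\sqrt{d\log p}$. Chevet's inequality gives
$\E\sup_{t\in\mathcal T}|At|\le C(\sqrt n+w)$; see
\cite[Chapter 8]{Vershynin} for both results. By Gaussian concentration,
$\sup_{t\in\mathcal T}|At|\le C\sqrt n$ w.h.p. At almost every point, the
derivative of $\Phi$ in a unit direction is a combination of two elements of
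$\mathcal T$, with coefficients at most $2\sqrt{p/d}$ in absolute value. So
w.h.p.\ $h$ is $C_2\sqrt{p\log p}$-Lipschitz, for a constant $C_2\ge1$.

\emph{Condition (ii).} W.h.p.\ $|Z|\ge\sqrt d/2$. We condition on this event
from now on, so that $\phi=\Phi(Z)$ is the $p$-th tensor power of a uniform unit
vector. Choose the $x$ that maximises
$S(x)=\sup_{|u|=1}\langle xY,Au^{\otimes p}\rangle$. W.h.p.\ $|Y|\le2\sqrt n$
and $S(X)\ge\langle XY,A\phi\rangle\ge n/2$. Since $p$ is even,
$\langle u^{\otimes p},\phi\rangle\ge0$. On the same event, therefore,
\[
S(-X)\le\sup_{|u|=1}\bigl\langle-XY,A(I-\phi\phi^\top)u^{\otimes p}\bigr\rangle.
\]
Given $\phi$, the matrix $A(I-\phi\phi^\top)$ is independent of $XY$. Given
$(\phi,XY)$, the supremum thus has mean at most $|Y|w$ and variance at most
$|Y|^2$. Hence $S(-X)\le2\sqrt n(w+\sqrt d)<n/2$ w.h.p., provided $C_1$ is
large.

\emph{Condition (iii).} Let $Q\le d^{p/8}$. By Gram--Schmidt orthogonalisation,
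we may assume that the algorithm receives $Av_1,\dots,Av_Q$ for adaptively
chosen orthonormal vectors $v_j$. Let $\Pi$ be the projection onto their span.
The \emph{transcript} consists of $Y$, these answers and the internal
randomness.

Let $\Prob_0$ be the law under which $Y\sim\mN(0,2I)$ is independent of $A$.
Under $\Prob_0$ the answers are standard Gaussian vectors. Given the transcript,
$A$ is still standard Gaussian on the orthogonal complement of the $v_j$. Put
$s=|\Pi\phi|^2$ and $a=A\Pi\phi$. For fixed $(x,\phi)$, the density of the true
transcript w.r.t.\ $\Prob_0$ is then the ratio of the $\mN(xa,(2-s)I)$ and
$\mN(0,2I)$ densities at $Y$. Its negative logarithm is at most
\begin{equation}\label{eq:kl}
\tfrac s4|Y|^2+|Y||a|+\tfrac12|a|^2.
\end{equation}
Let $\lambda$ be the largest eigenvalue of $\E\phi\phi^\top$. For independent
uniform unit vectors $u,u'$,
\[
\lambda^2\le|\E\phi\phi^\top|^2=\E\langle u,u'\rangle^{2p}
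\le\frac{(2p-1)!!}{d^p}\le\Bigl(\frac pd\Bigr)^p\le d^{-p/2}.
\]
Average \eqref{eq:kl} over an independent $\phi$ and over $\Prob_0$. Given the
transcript, the mean of $s$ is at most $Q\lambda\le d^{-6}$. The mean of $|a|^2$
is at most $nQ\lambda$. The average Kullback--Leibler divergence of $\Prob_0$
from the law of the transcript given $(x,\phi)$ is therefore at most
$3n\sqrt{Q\lambda}\le3nd^{-3}$, which tends to zero. By Pinsker's inequality,
the laws of the transcript given $X=1$ and given $X=-1$ both approach $\Prob_0$
in total variation. Hence $\E[X\hat f]\to0$.

Finally, let $p$ be the largest even integer with $C_2\sqrt{p\log p}\le L$. For
$C\le L\le d^{1/4}$ we have $48\le p\le\sqrt d$ and $p\ge cL^2/\log L$. By
Lemma~\ref{lem:reduction}, more than $d^{p/8}$ evaluations are needed. \qed

\end{document}
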